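# The Symmetry Coefficient of Powers of General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetry coefficient $\alpha(h)$ of a reference function $h$ enters the step size bound of Bregman gradient methods. Nilsson and Giselsson proved that $\alpha(\|\cdot\|_2^p)=\alpha(|\cdot|^p)$ in every dimension, and computed the coefficient of sums of functions $\|\cdot\|_r^p$ with $r\in\{2,p\}$. We study (*i*) which norms satisfy their identity and (*ii*) what happens for arbitrary $r$. Every smooth, strictly convex norm $N$ is shown to have a critical exponent: the identity $\alpha(N^p)=\alpha(|\cdot|^p)$ holds exactly when $\max\{p,p/(p-1)\}$ is at least this exponent. The exponent is finite if and only if $\alpha(N^2)>0$, and we bound it from both sides with optimal orders. In dimension at least two, we obtain $\alpha(\|\cdot\|_r^p)=\min\{\alpha(|\cdot|^p),\alpha(|\cdot|^r)\}$ for all $p,r\in(1,\infty)$, with corresponding formulas for Schatten and mixed norms. Finally, for sums of functions $\|\cdot\|_r^p$ with arbitrary exponents, we compute the infimum and supremum of the coefficient over the weights.

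## 1 Introduction

The Bregman distance [2] allows a first-order method to adapt to the geometry of a problem through a reference function $h$. If the objective is $L$-smooth relative to $h$, the NoLips algorithm [1] admits step sizes below $(1+\alpha(h))/L$. Here $\alpha(h)$ is the *symmetry coefficient*, which compares the Bregman distance with its reverse. Using this whole range of step sizes requires the value of $\alpha(h)$.

Powers of norms are standard reference functions. Write $\alpha_p:=\alpha(|\cdot|^p)$ and $\hat p:=\max\{p,p/(p-1)\}$. The values $\alpha_2=1$ and $\alpha_4=2-\sqrt3$ appear in [1]. Kindermann [5] obtained the lower bound $1/(2(\hat p-1))$ for the $p$th power of an $L^p$ norm or a Hilbert norm. The closest work to ours is that of Nilsson and Giselsson [9], who proved that

$$\alpha(\|\cdot\|_2^p)=\alpha(\|\cdot\|_p^p)=\alpha_p \tag{1}$$

in every dimension, and that $\alpha_p\sim1/(2p)$ as $p\to\infty$. These results rely on an inner product or on separability. They do not cover, for example, the mirror descent reference function $\|\cdot\|_r^2$ with $r\ne2$.

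We remove both restrictions. Our first **main contributions** are as follows.

- **C1** Theorem 4.1 associates with every smooth, strictly convex norm $N$ a critical exponent $\rho(N)\in[2,\infty]$ such that
$$\alpha(N^p)=\alpha_p\iff\hat p\ge\rho(N).$$
If $A:=\alpha(N^2)>0$, then $\frac1{2A}<\rho(N)\le1+\frac2A\log\frac4A$, and both bounds have optimal order. If $A=0$, then $\alpha(N^p)=0$ for every $p$.
- **C2** Theorem 5.1 gives, for all $p,r\in(1,\infty)$ and in all dimensions $n\ge2$,
$$\alpha(\|\cdot\|_r^p)=\min\{\alpha_p,\alpha_r\}.$$
Theorem 5.2 extends this to Schatten norms and to mixed norms of any depth. Table 1 lists some examples.
- **C3** Theorem 3.1 gives a sharp lower bound on $\alpha(\varphi\circ N)$ when $\varphi$ need not be a power. Theorem 3.2 extends the asymptotic value $1/(2p)$ to all norms with $\alpha(N^2)>0$, and finds its analogue for asymmetric gauges.

| $h$ | $\Vert\cdot\Vert_{4/3}^2$ | $\Vert\cdot\Vert_3^4$ | $\Vert\cdot\Vert_4^6$ | $\Vert\cdot\Vert_{S_6}^2$ |
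|---|---|---|---|---|
| $\alpha(h)$ | $2-\sqrt3$ | $2-\sqrt3$ | $\frac{7-3\sqrt5}2$ | $\frac{7-3\sqrt5}2$ |

**Table 1:** Values given by **C2**, using $\alpha_4$ from [1] and $\alpha_6$ from [9]. The last norm is the Schatten $6$-norm.

Sums of powers of norms serve as reference functions for objectives whose Hessians grow polynomially [7]. By [9, Theorem 5.2], the function $\sum_{i=1}^m\lambda_i\|\cdot\|_{r_i}^{p_i}$ has coefficient $\min\{\alpha_{p_1},\alpha_{p_m}\}$ if $\lambda_i>0$, $r_i\in\{2,p_i\}$ and $1<p_1<p_2\le\dots\le p_{m-1}<p_m$. Our remaining **main contributions** strengthen this theorem.

- **C4** Theorem 6.1 proves the same formula for any norms whose critical exponents are at most $\max_i\hat p_i$. Repeated degrees are allowed.
- **C5** Theorem 6.2 computes the infimum and supremum of the coefficient over the weights, for arbitrary $p_i$ and $r_i$. It thereby identifies all cases in which the coefficient is independent of the weights, and gives its value in those cases.

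### 1.1 Outline

Section 2 collects basic rules for the symmetry coefficient. Section 3 reduces the coefficient of a positively homogeneous function to a problem in the plane and proves **C3**. Section 4 uses this reduction to prove **C1**. Section 5 computes critical exponents and obtains **C2**. Section 6 treats sums and proves **C4** and **C5**. Appendix A shows that the bounds in **C1** have optimal order.

### 1.2 Notation and Definitions

All reference functions below are finite on a finite-dimensional Euclidean space. Such a function $h$ is *Legendre* if it is differentiable and strictly convex. Its Bregman distance and symmetry coefficient are

$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad\alpha(h):=\inf_{x\ne y}\frac{D_h(x,y)}{D_h(y,x)}.$$

For $\kappa\in[0,1)$, put $E_h^\kappa(x,y):=(1+\kappa)D_h(x,y)-(1-\kappa)D_h(y,x)$. This function is continuous, and

$$\alpha(h)\ge\frac{1-\kappa}{1+\kappa}\iff E^\kappa_h\ge0. \tag{2}$$

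Exponents belong to $(1,\infty)$. We write $p':=p/(p-1)$ and $\delta_p:=|1-2/p|=1-2/\hat p$.

A *regular gauge* is a convex function $N:\mathbb R^n\to[0,\infty)$ that is positively homogeneous of degree one, is positive and differentiable off the origin, and has no line segment in $\{N=1\}$. An even regular gauge is a *regular norm*. We call $x$ a unit vector if $N(x)=1$, and define

$$W(N):=\bigl\{(\langle\nabla N(y),x\rangle,\langle\nabla N(x),y\rangle)\ \big|\ N(x)=N(y)=1\bigr\}\subset\mathbb R^2.$$

This set is invariant under $(a,b)\mapsto(b,a)$. If $N$ is a norm, it is also invariant under $(a,b)\mapsto(-a,-b)$. In that case the maximum of $a-b$ over $W(N)$ is the *skewness* of Fitzpatrick and Reznick [4].

A *profile* is a function $\varphi\in C^1[0,\infty)\cap C^2(0,\infty)$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi''>0$ on $(0,\infty)$. Its *index* is $\theta(t):=t\varphi''(t)/\varphi'(t)$. For a profile $\varphi$ and a regular gauge $N$, the function $\varphi\circ N$ is Legendre.

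## 2 Preliminaries

We first state the results of [9] that we use.

**Proposition 2.1** ([9, Propositions 2.1–2.3 and 3.3, Corollary 4.3, Theorem 4.2])**:** *Let $h,h_1,\dots,h_m$ be Legendre.*

1. *The coefficient $\alpha(h)$ is unchanged by positive scaling, by adding an affine function, and by an invertible affine change of variables.*
2. *We have $\alpha(\sum_ih_i)\ge\min_i\alpha(h_i)$. Moreover, $\alpha(\|\cdot\|_r^r)=\alpha_r$.*
3. *We have $\alpha(h)=1$ if and only if $h$ is quadratic.*
4. *We have $\alpha_p=\alpha_{p'}$. On $[2,\infty)$, $\alpha_p$ is strictly decreasing and larger than $1/(2p)$, and $\alpha_p\sim1/(2p)$ as $p\to\infty$.*

The next two lemmas supply upper bounds.

**Lemma 2.1:** *Restricting a Legendre function to an affine subspace of positive dimension does not decrease its coefficient. If Legendre functions $h_k$ converge pointwise to a Legendre function $h$, then $\limsup_k\alpha(h_k)\le\alpha(h)$.*

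*Proof.* The first statement follows from the definition. For the second, the gradients converge pointwise by [10, Theorem 25.7]. For $x\ne y$, we therefore have $\alpha(h_k)\le D_{h_k}(x,y)/D_{h_k}(y,x)\to D_h(x,y)/D_h(y,x)$. ∎

**Lemma 2.2:** *Let $h$ be Legendre and positively homogeneous of degree $p$. Then $h=N^p$ for a regular gauge $N$, and $\alpha(h)\le\alpha_p$.*

*Proof.* Homogeneity gives $h(0)=0$ and $\nabla h(0)=0$, so $h>0$ off the origin. Thus $N:=h^{1/p}$ is the gauge of the convex set $\{h\le1\}$, and it is regular because $h$ is Legendre.

By Proposition 2.1, $\alpha(h)\le\alpha(h+h(-\,\cdot))$. On a line through the origin, $h+h(-\,\cdot)$ is a positive multiple of $|\cdot|^p$. Lemma 2.1 gives the bound. ∎

## 3 Functions of a Gauge

By Lemma 2.2, powers of regular gauges are precisely the positively homogeneous Legendre functions of degree larger than one. This section contains three results about them.

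- **R1** A lower bound on $\alpha(N^p)$ is equivalent to a family of linear inequalities on $W(N)$.
- **R2** Powers minimize $\alpha(\varphi\circ N)$ among profiles with index in $[1/(P-1),P-1]$.
- **R3** If $\alpha(N^2)>0$, the limit of $p\,\alpha(N^p)$ depends only on the asymmetry of $N$.

### Reduction to the Plane (R1)

For a Euclidean norm, the ratio of the two Bregman distances depends on a ratio of lengths and one cosine. This observation is used in [5, 9]. For a general gauge, the cosine is replaced by a point of $W(N)$.

Let $h=\varphi\circ N$, and let $x,y$ be unit vectors with associated point $(a,b)\in W(N)$. For $s,t>0$, Euler's identity gives

$$\begin{aligned}D_h(sx,ty)&=\varphi(s)-\varphi(t)+t\varphi'(t)-s\varphi'(t)a,\\ D_h(ty,sx)&=\varphi(t)-\varphi(s)+s\varphi'(s)-t\varphi'(s)b.\end{aligned} \tag{3}$$

Fix $t$, and define $\xi$ and $u$ by

$$e^{2\xi}=\frac{s\varphi'(s)}{t\varphi'(t)},\qquad e^{2u}=\frac{s\varphi'(t)}{t\varphi'(s)}.$$

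Their derivatives with respect to $\log s$ are $(1+\theta(s))/2$ and $(1-\theta(s))/2$, respectively. Hence $s\mapsto\xi$ is a $C^1$ diffeomorphism of $(0,\infty)$ onto $\mathbb R$. As a function of $\xi$, the variable $u$ satisfies

$$u(0)=0,\qquad u'(\xi)=\frac{1-\theta(s)}{1+\theta(s)}. \tag{4}$$

Finally, put $Q(u):=(1+\kappa)ae^u-(1-\kappa)be^{-u}$.

**Lemma 3.1:** *With this notation,*

$$\frac{E_h^\kappa(sx,ty)}{t\varphi'(t)}=\kappa(e^{2\xi}+1)+2\int_0^\xi e^{2\eta}u'(\eta)\,d\eta-e^\xi Q(u(\xi)). \tag{5}$$

*Proof.* By (3), $E_h^\kappa(sx,ty)$ equals

$$\kappa\bigl(s\varphi'(s)+t\varphi'(t)\bigr)+\int_t^s\bigl(\varphi'(\tau)-\tau\varphi''(\tau)\bigr)d\tau-(1+\kappa)s\varphi'(t)a+(1-\kappa)t\varphi'(s)b.$$

Now use $e^{\xi+u}=s/t$, $e^{\xi-u}=\varphi'(s)/\varphi'(t)$ and $(\varphi'-\tau\varphi'')\,d\tau=2\tau\varphi'\,du$. ∎

**Proposition 3.1:** *Let $N$ be a regular gauge, $\kappa\in[0,1)$ and $\delta=\delta_p$. Then $\alpha(N^p)\ge(1-\kappa)/(1+\kappa)$ if and only if*

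$$Q(\delta\xi)\le2\kappa\cosh\xi+2\delta\sinh\xi\quad\text{for all }\xi\in\mathbb R\text{ and }(a,b)\in W(N). \tag{6}$$

*In particular, $\alpha(N^p)=\alpha(N^{p'})$.*

*Proof.* For $\varphi(t)=t^p$, equation (4) gives $u=\gamma\xi$ with $\gamma=2/p-1$. The right side of (5) becomes

$$e^\xi\bigl(2\kappa\cosh\xi+2\gamma\sinh\xi-Q(\gamma\xi)\bigr).$$

Replace $\xi$ by $-\xi$ if $\gamma<0$, and apply (2). Pairs containing the origin are covered by continuity. The last statement follows from $\delta_p=\delta_{p'}$. ∎

The last identity has the same gauge on both sides. Convex conjugacy would instead replace $N$ by its polar.

### Comparison of Profiles (R2)

**Theorem 3.1:** *Let $N$ be a regular gauge, let $P>2$, and let $\varphi$ be a profile whose index satisfies $1/(P-1)\le\theta\le P-1$. Then*

$$\alpha(\varphi\circ N)\ge\alpha(N^P).$$

*Equality holds if $\theta(t)$ converges to one of these two bounds as $t\downarrow0$ or as $t\to\infty$.*

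*Proof.* For the inequality, we may assume that $\alpha(N^P)=(1-\kappa)/(1+\kappa)>0$. Put $\delta=\delta_P\in(0,1)$ and

$$L(u):=\kappa\cosh(u/\delta)+\delta\sinh(u/\delta).$$

By (6), $Q\le2L$ on $\mathbb R$. Multiplying (6) by $e^\xi$ and letting $\xi\to-\infty$ shows that $\kappa\ge\delta$. By (4), the assumption on the index gives $|u'|\le\delta$, and hence $|u(\xi)|\le\delta|\xi|$.

In view of (5), it suffices to prove that

$$G(\xi):=\kappa(e^{2\xi}+1)+2\int_0^\xi e^{2\eta}u'(\eta)\,d\eta-2e^\xi L(u(\xi))\ge0.$$

We have $G(0)=0$ and

$$G'(\xi)=2e^\xi\bigl[(\kappa+u')e^\xi-L(u)-u'L'(u)\bigr].$$

The bracket is affine in $u'\in[-\delta,\delta]$. At $u'=\pm\delta$, it equals

$$(\kappa\pm\delta)\bigl(e^\xi-e^{\pm u/\delta}\bigr).$$

Both values are nonnegative when $\xi\ge0$ and nonpositive when $\xi\le0$. Thus $G$ is minimized at $0$, which proves the inequality.

Suppose now that $\theta(t)\to q-1$ at $0$ or at $\infty$, where $q\in\{P,P'\}$. Put $\varphi_\lambda(t):=\varphi(\lambda t)/(\lambda\varphi'(\lambda))$, and let $\lambda$ tend to that endpoint. Then

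$$\varphi_\lambda'(t)=\exp\int_1^t\theta(\lambda\tau)\frac{d\tau}\tau\longrightarrow t^{q-1},\qquad\varphi_\lambda'(t)\le\max\{1,t^{P-1}\}.$$

By dominated convergence, $\varphi_\lambda\circ N\to N^q/q$ pointwise. Since $\alpha(\varphi_\lambda\circ N)=\alpha(\varphi\circ N)$, Lemma 2.1 and Proposition 3.1 give $\alpha(\varphi\circ N)\le\alpha(N^q)=\alpha(N^P)$. ∎

**Corollary 3.1:** *If $N$ is a regular gauge and $\hat p\le\hat q$, then $\alpha(N^p)\ge\alpha(N^q)$.*

*Proof.* If $\hat q>2$, apply Theorem 3.1 with $\varphi(t)=t^p$ and $P=\hat q$, and then Proposition 3.1. Otherwise $p=q=2$. ∎

**Example 3.1:** The index of $\varphi(t)=t^2\log(1+t)$ lies in $[1,2]$ and tends to $2$ as $t\downarrow0$. Hence $\alpha(\varphi\circ N)=\alpha(N^3)$ for every regular gauge $N$.

### Large Degrees (R3)

**Theorem 3.2:** *Let $N$ be a regular gauge, and put $\omega:=\max\{N(-x)\mid N(x)=1\}\ge1$. If $\alpha(N^2)=0$, then $\alpha(N^p)=0$ for all $p$. Otherwise $\alpha(N^p)>0$ for all $p$, and*

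$$\alpha(N^p)\sim\frac1{(1+\omega)p}\quad\text{as }p\to\infty.$$

*Proof.* By Corollary 3.1, it suffices to prove the asymptotic formula when $A:=\alpha(N^2)>0$. Let $h=N^p$ with $p>2$. For unit vectors $x,y$ and $v>0$, equation (3) gives

$$\begin{aligned}D_h(y,vx)&=d_1+pv^{p-1}(1-b),&d_1&:=1+(p-1)v^p-pv^{p-1},\\ D_h(vx,y)&=d_2+pv(1-a),&d_2&:=v^p-pv+p-1.\end{aligned}$$

The numbers $d_1,d_2$ are the two Bregman distances of $|\cdot|^p$ between $1$ and $v$, so $d_2\le2pd_1$. Applying (3) to $N^2$ with $s=t=1$ gives $1-b\ge A(1-a)\ge0$. Also, $-a\le N(-x)\le\omega$.

Fix $\eta>0$, put $K:=(1+\omega+\eta)p$, and assume that $KA>1$. We claim that $D_h(vx,y)\le KD_h(y,vx)$ for all $x,y,v$ once $p$ is large.

If $KAv^{p-2}\ge1$, the claim holds term by term. Otherwise $v<1$ and $w:=v^{p-1}<1/(KA)$, and

$$d_1=1-w\bigl(1+(p-1)(1-v)\bigr)\ge1-w\bigl(1+\log(1/w)\bigr).$$

The right side tends to $1$ as $p\to\infty$, uniformly over these $v$. For large $p$, we obtain

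$$D_h(vx,y)=v^p+p-1-pva\le(1+\omega)p\le Kd_1\le KD_h(y,vx).$$

This proves the claim. By homogeneity and continuity, $\alpha(N^p)\ge1/K$ for large $p$.

Conversely, choose a unit vector $x$ with $N(-x)=\omega$, and put $y=-x/\omega$. Then $a=-\omega$. For fixed $v\in(0,1)$, we have $D_h(y,vx)\to1$ and $D_h(vx,y)/p\to1+\omega v$. Hence $\limsup_pp\,\alpha(N^p)\le1/(1+\omega v)$. Let $v\uparrow1$ and $\eta\downarrow0$. ∎

## 4 The Symmetry Coefficient of $N^p$

We now determine when the upper bound in Lemma 2.2 is attained. For $p>2$ and $\delta=\delta_p$, put

$$M_p:=\max_{v\ge0}\frac{\sinh v}{\cosh(v/\delta)}=\max_{t\in[0,1]}\frac{t-t^{p-1}}{1+t^p}. \tag{7}$$

The two expressions are related by $t^{p/2}=e^{-v/\delta}$. This constant is known as the numerical radius of the quarter turn on the real $\ell_p$ plane; see [3].

The logarithmic derivative of the first quotient is $\coth v-\delta^{-1}\tanh(v/\delta)$. It decreases strictly from $\infty$ to $1-1/\delta<0$. Hence there is a unique maximizer $u_p>0$, and

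$$\sinh u_p=M_p\cosh(u_p/\delta),\qquad\delta\cosh u_p=M_p\sinh(u_p/\delta). \tag{8}$$

Define $f_{a,b}(v):=\frac12(ae^v-be^{-v})$ and

$$\Lambda_p:=\bigl\{(a,b)\in\mathbb R^2\ \big|\ |f_{a,b}(v)|\le M_p\cosh(v/\delta_p)\text{ for all }v\in\mathbb R\bigr\}.$$

**Proposition 4.1:** *Let $p>2$ and let $N$ be a regular gauge. Then $\alpha_p=e^{-2u_p}$, and*

$$\alpha(N^p)=\alpha_p\iff W(N)\subset\Lambda_p.$$

*Moreover, $p\mapsto\alpha_p$ is continuous on $[2,\infty)$.*

*Proof.* Take $\kappa=\tanh u_p$, so that $(1-\kappa)/(1+\kappa)=e^{-2u_p}$. Multiply (6) by $\frac12\cosh u_p$, and put $v=\delta\xi+u_p$. By (8) and the addition formula for $\cosh$, the inequality becomes

$$f_{a,b}(v)\le M_p\cosh(v/\delta). \tag{9}$$

Since $f_{b,a}(-v)=-f_{a,b}(v)$, Proposition 3.1 shows that $\alpha(N^p)\ge e^{-2u_p}$ if and only if $W(N)\subset\Lambda_p$.

For $N=|\cdot|$, we have $W(N)=\{\pm(1,1)\}$, which lies in $\Lambda_p$ by (7). Equality holds in (9) for $(a,b)=(-1,-1)$ and $v=-u_p$. By (5), $E^\kappa_{|\cdot|^p}$ then vanishes at a pair of points of opposite signs. Hence $\alpha_p=e^{-2u_p}$, and the equivalence follows from Lemma 2.2.

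Finally, $u_p$ solves $\tanh u\,\tanh(u/\delta_p)=\delta_p$. It is continuous for $p>2$ by the implicit function theorem. It tends to $0$ as $p\downarrow2$, because $\tanh^2u_p\le\delta_p$. ∎

The threshold in **C1** comes from the fact that the sets $\Lambda_p$ are nested.

**Lemma 4.1:** *If $2<p<q$, then $\Lambda_p\subset[-1,1]^2$ and $\Lambda_p\subset\Lambda_q$.*

*Proof.* Let $(a,b)\in\Lambda_p$, and write $f=f_{a,b}$ and $u=u_p$. By (8), $|f(\pm u)|\le\sinh u$. Moreover,

$$f(v)\sinh2u=f(u)\sinh(v+u)-f(-u)\sinh(v-u),$$

since both sides are linear combinations of $e^v$ and $e^{-v}$ that agree at $v=\pm u$. For $|v|\ge u$, we have $|\sinh(v+u)|+|\sinh(v-u)|=2|\sinh v|\cosh u$. Therefore

$$|f(v)|\le|\sinh v|\le M_q\cosh(v/\delta_q)\qquad\text{for }|v|\ge u.$$

Letting $v\to\pm\infty$ in the first inequality gives $|a|,|b|\le1$.

Since $\delta_p<\delta_q$, the quotient $\cosh(v/\delta_p)/\cosh(v/\delta_q)$ increases with $|v|$. For $|v|\le u$, it follows that

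$$\frac{|f(v)|}{\cosh(v/\delta_q)}\le\frac{M_p\cosh(u/\delta_p)}{\cosh(u/\delta_q)}=\frac{\sinh u}{\cosh(u/\delta_q)}\le M_q.\qquad∎$$

Define the *critical exponent* of a regular gauge by

$$\rho(N):=\inf\{p>2\mid W(N)\subset\Lambda_p\},\qquad\inf\emptyset:=\infty.$$

**Theorem 4.1:** *Let $N$ be a regular gauge, and put $A:=\alpha(N^2)$.*

1. *If $\hat p\ge\rho(N)$, then $\alpha(N^p)=\alpha_p$. If $\hat p<\rho(N)$, then $\alpha(N^p)<\alpha_p$.*
2. *We have $\rho(N)=2$ if and only if $N$ is induced by an inner product.*
3. *We have $\rho(N)<\infty$ if and only if $N$ is a norm and $A>0$. In that case,*

$$\frac1{2A}<\rho(N)\le1+\frac2A\log\frac4A. \tag{10}$$

*Proof.* Write $\rho=\rho(N)$. By Proposition 3.1, we may assume that $p\ge2$.

*Parts 1 and 2.* Lemma 2.2, Proposition 4.1 and Lemma 4.1 give equality for $p>\rho$ and strict inequality for $2<p<\rho$. If $\rho<\infty$, Corollary 3.1 gives $\alpha(N^\rho)\ge\alpha_p$ for all $p>\rho$. Letting $p\downarrow\rho$ proves equality at $p=\rho$.

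In particular, $\rho=2$ implies $A=1$. By Proposition 2.1, $A=1$ implies that $N$ is induced by an inner product. For such a norm, every point of $W(N)$ satisfies $a=b\in[-1,1]$. Then $|f_{a,b}|\le|\sinh|$, so $\rho=2$ by (7). These three conditions are therefore equivalent. This proves part 2 and the remaining case $p=2<\rho$ of part 1.

*Part 3.* Suppose that $\rho<\infty$. By Corollary 3.1, $A\ge\alpha_\rho>1/(2\rho)$. For a unit vector $x$, take $y=-x/N(-x)$. Then $\langle\nabla N(y),x\rangle=-N(-x)$, so Lemma 4.1 gives $N(-x)\le1$. Hence $N(-x)\le N(x)$ for all $x$, and $N$ is even.

Conversely, let $N$ be a norm with $A>0$. Put $\kappa=(1-A)/(1+A)$. Taking $p=2$ and $\xi=0$ in (6) gives $a-b\le\kappa(2-a-b)$ on $W(N)$. The two symmetries of $W(N)$ turn this into

$$|a-b|\le\kappa\,(2-|a+b|).$$

Since $f_{a,b}(v)=\frac{a+b}2\sinh v+\frac{a-b}2\cosh v$ and $|a+b|\le2$, we obtain

$$|f_{a,b}(v)|\le\max\{|\sinh v|,\ \kappa\cosh v\}.$$

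Thus $W(N)\subset\Lambda_p$ whenever $M_p\ge\kappa$.

Take $p=1+\frac2A\log\frac4A>2$, and insert $t=1-A/2$ in (7). This gives

$$1-M_p\le1-t+2t^{p-1}\le\frac A2+2e^{-(p-1)A/2}=A\le1-\kappa.$$

Hence $\rho\le p$. ∎

Together with Lemma 2.2, this characterizes the most symmetric positively homogeneous Legendre functions of degree $p$. They are the functions $N^p$ for which $N$ is a regular norm with $\rho(N)\le\hat p$. The Euclidean identity in (1) is the case $\rho(N)=2$.

## 5 The Symmetry Coefficient of $\|\cdot\|_r^p$ and Related Norms

We begin with an upper bound, stated for sums so that it can be reused in Section 6.

**Lemma 5.1:** *Let $n\ge2$, and let $g=\sum_i\lambda_i\|\cdot\|_{r_i}^{p_i}$ be a finite sum on $\mathbb R^n$ with positive weights. Then $\alpha(g)\le\alpha_r$, where $r=\min_ir_i$.*

*Proof.* For each $t\in\mathbb R$,

$$\lim_{\varepsilon\downarrow0}\frac{g(e_1+\varepsilon te_2)-g(e_1)}{\varepsilon^r}=\Bigl(\sum_{i:\,r_i=r}\frac{\lambda_ip_i}r\Bigr)|t|^r.$$

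Apply both statements of Lemma 2.1. ∎

**Theorem 5.1:** *Let $n\ge2$ and $p,r\in(1,\infty)$. On $\mathbb R^n$, we have $\rho(\|\cdot\|_r)=\hat r$ and*

$$\alpha(\|\cdot\|_r^p)=\min\{\alpha_p,\alpha_r\}.$$

*Proof.* Since $\alpha(\|\cdot\|_r^r)=\alpha_r$, Theorem 4.1 gives $\rho(\|\cdot\|_r)\le\hat r$. The coefficient therefore equals $\alpha_p$ when $\hat p\ge\hat r$.

When $\hat p<\hat r$, it is at least $\alpha_r$ by Corollary 3.1 and at most $\alpha_r$ by Lemma 5.1. In this case $\alpha_r<\alpha_p$, so the critical exponent equals $\hat r$. ∎

We next consider matrices. Let $\sigma(X)\in\mathbb R^k$ be the vector of singular values of $X\in\mathbb R^{k\times l}$, where $k\le l$. Suppose that $g:\mathbb R^k\to\mathbb R$ is Legendre and invariant under signed permutations. By results of Lewis [6], $F:=g\circ\sigma$ is Legendre, and

$$\nabla F(X)=\sum_i\partial_ig(x)\,u_iv_i^\top$$

for every singular value decomposition $X=\sum_ix_iu_iv_i^\top$. The following proof adapts the doubly stochastic argument for von Neumann's trace inequality; see [8].

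**Proposition 5.1:** *Under these assumptions, $\alpha(g\circ\sigma)=\alpha(g)$.*

*Proof.* Restriction to diagonal matrices gives $\alpha(F)\le\alpha(g)$.

For the converse, take singular value decompositions $X=\sum_ix_iu_iv_i^\top$ and $Y=\sum_jy_j\tilde u_j\tilde v_j^\top$. Put $C_{ij}:=\langle u_i,\tilde u_j\rangle\langle v_i,\tilde v_j\rangle$. By the Cauchy–Schwarz and Bessel inequalities, the matrix $(|C_{ij}|)$ has row and column sums at most one. It is therefore dominated entrywise by a doubly stochastic matrix $S$.

Write $C_{ij}=T_{ij}S_{ij}$ with $|T_{ij}|\le1$. The matrix $T$ is a convex combination of matrices with entries $\pm1$. By Birkhoff's theorem, $S$ is a convex combination of permutation matrices. Hence $C=\sum_\Pi c_\Pi\Pi$ is a convex combination of signed permutation matrices.

The gradient formula gives

$$\langle\nabla F(Y),X\rangle=\langle x,C\nabla g(y)\rangle,\qquad\langle\nabla F(X),Y\rangle=\langle\nabla g(x),Cy\rangle.$$

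Since $g(\Pi y)=g(y)$ and $\nabla g(\Pi y)=\Pi\nabla g(y)$, we obtain

$$D_F(X,Y)=\sum_\Pi c_\Pi D_g(x,\Pi y)\ge\alpha(g)\sum_\Pi c_\Pi D_g(\Pi y,x)=\alpha(g)D_F(Y,X).\qquad∎$$

The critical exponent also obeys a rule for $\ell_r$-sums.

**Proposition 5.2:** *Let $N_1,\dots,N_k$ be regular norms, and put $N(x_1,\dots,x_k):=(\sum_iN_i(x_i)^r)^{1/r}$. Then $N$ is a regular norm, and*

$$\rho(N)\le\max\{\hat r,\rho(N_1),\dots,\rho(N_k)\}.$$

*Proof.* The function $N^r$ is Legendre and even, so $N$ is a regular norm by Lemma 2.2. We may assume that the maximum is finite. Let $P$ exceed it, and put $\delta=\delta_P$. We show that $W(N)\subset\Lambda_P$.

Since $\Lambda_P$ is closed, it suffices to consider unit vectors $x,y$ for which all $s_i:=N_i(x_i)$ and $t_i:=N_i(y_i)$ are positive. Let $(a_i,b_i)\in W(N_i)\subset\Lambda_P$ correspond to $x_i/s_i$ and $y_i/t_i$. The point associated with $x,y$ is given by

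$$a=\sum_is_it_i^{r-1}a_i,\qquad b=\sum_is_i^{r-1}t_ib_i.$$

Put $w_i=(s_it_i)^{r/2}$, $\xi_i=\frac r2\log(s_i/t_i)$ and $\gamma=2/r-1$. Then

$$f_{a,b}(v)=\sum_iw_if_{a_i,b_i}(v+\gamma\xi_i).$$

The convex function $z\mapsto\sum_iw_ie^{z\xi_i}$ equals $1$ at $z=\pm1$, so it is at most $1$ on $[-1,1]$. As $|\gamma|\le\delta$, expanding the hyperbolic cosine into exponentials gives

$$|f_{a,b}(v)|\le M_P\sum_iw_i\cosh\frac{v+\gamma\xi_i}\delta\le M_P\cosh\frac v\delta.\qquad∎$$

Define *nested norms* $N$ and their exponent sets $R(N)$ recursively.

- The absolute value on $\mathbb R$ is nested, with empty exponent set.
- The Schatten norm $\|X\|_{S_r}:=\|\sigma(X)\|_r$ on $\mathbb R^{k\times l}$, with $2\le k\le l$, is nested, with exponent set $\{r\}$.
- An $\ell_r$-sum of at least two nested norms $N_i$ is nested, with exponent set $\{r\}\cup\bigcup_iR(N_i)$.

**Theorem 5.2:** *For every nested norm $N$ and every $p\in(1,\infty)$,*

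$$\alpha(N^p)=\min\bigl\{\alpha_q\mid q\in R(N)\cup\{p\}\bigr\}.$$

*In particular, $\alpha(\|\cdot\|_{S_r}^p)=\min\{\alpha_p,\alpha_r\}$.*

*Proof.* Let $P$ be the largest $\hat q$ with $q\in R(N)\cup\{p\}$. Proposition 5.1 gives $\alpha(\|\cdot\|_{S_r}^r)=\alpha_r$, so $\rho(\|\cdot\|_{S_r})\le\hat r$. Induction using Proposition 5.2 now shows that $\rho(N)\le P$. By Corollary 3.1 and Theorem 4.1, $\alpha(N^p)\ge\alpha(N^P)=\alpha_P$.

For each $r\in R(N)$, the construction provides a plane on which $N$ is isometric to $\|\cdot\|_r$. Lemmas 2.1 and 5.1 give $\alpha(N^p)\le\alpha_r$. Finally, $\alpha(N^p)\le\alpha_p$ by Lemma 2.2. ∎

## 6 The Symmetry Coefficient of Sums

Given degrees $p_1,\dots,p_m$, put $p_-:=\min_ip_i$, $p_+:=\max_ip_i$ and $P:=\max_i\hat p_i$. By Proposition 2.1, the minimum of $q\mapsto\alpha_q$ over a compact interval is attained at an endpoint. In particular, $\alpha_P=\min\{\alpha_{p_-},\alpha_{p_+}\}$.

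Let $h=\sum_i\lambda_iN_i^{p_i}$, with regular norms $N_i$ on $\mathbb R^n$ and weights $\lambda_i>0$. Let $h_\pm$ be the sum of the terms of degree $p_\pm$. Following the scaling argument of [9, Proposition 3.4], observe that $\tau^{-p_\pm}h(\tau\,\cdot)\to h_\pm$ as $\tau\to\infty$ and $\tau\downarrow0$, respectively. Lemmas 2.1 and 2.2 give

$$\alpha(h)\le\alpha(h_\pm)\le\alpha_{p_\pm}. \tag{11}$$

**Theorem 6.1:** *If $\rho(N_i)\le P$ for all $i$, then $\alpha(h)=\min\{\alpha_{p_-},\alpha_{p_+}\}$.*

*Proof.* By Corollary 3.1 and Theorem 4.1, $\alpha(N_i^{p_i})\ge\alpha(N_i^P)=\alpha_P$ for every $i$. Proposition 2.1 gives $\alpha(h)\ge\alpha_P$, and (11) gives the reverse inequality. ∎

For $N_i=\|\cdot\|_{r_i}$, we can drop all restrictions on the exponents. Put $r_0:=\min_ir_i$ and $r_\pm:=\min\{r_i\mid p_i=p_\pm\}$, and define

$$\underline\alpha:=\min_i\min\{\alpha_{p_i},\alpha_{r_i}\},\qquad\overline\alpha:=\min\{\alpha_{p_-},\alpha_{p_+},\alpha_{r_-},\alpha_{r_+},\alpha_{r_0}\}.$$

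**Theorem 6.2:** *Let $n\ge2$ and $p_i,r_i\in(1,\infty)$. For $\lambda\in(0,\infty)^m$, put $h_\lambda=\sum_i\lambda_i\|\cdot\|_{r_i}^{p_i}$ on $\mathbb R^n$. Then*

$$\inf_\lambda\alpha(h_\lambda)=\underline\alpha,\qquad\sup_\lambda\alpha(h_\lambda)=\overline\alpha.$$

*Thus $\alpha(h_\lambda)$ is independent of $\lambda$ if and only if $\underline\alpha=\overline\alpha$. Otherwise, the infimum is not attained.*

*Proof.* Theorem 5.1 and Proposition 2.1 give $\alpha(h_\lambda)\ge\underline\alpha$. Applying Lemma 5.1 to $h_\lambda$ and to $h_\pm$, and using (11), gives $\alpha(h_\lambda)\le\overline\alpha$.

Fix $\lambda_j=1$ and let the other weights tend to zero. By Lemma 2.1 and Theorem 5.1, $\limsup\alpha(h_\lambda)\le\min\{\alpha_{p_j},\alpha_{r_j}\}$. Since $j$ is arbitrary, the infimum is $\underline\alpha$.

It remains to treat the case $\underline\alpha<\overline\alpha$. Every $\alpha_{p_i}$ is at least $\overline\alpha$, so the set $B:=\{i\mid\alpha_{r_i}<\overline\alpha\}$ is nonempty. Moreover,

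$$r_i>\max\{r_-,r_+\}\quad\text{for all }i\in B, \tag{12}$$

because $\alpha_q\ge\overline\alpha$ throughout the interval $[r_0,\max\{r_-,r_+\}]$.

Fix $\lambda$ and write $h_\lambda=g+k$, where $k$ collects the terms indexed by $B$. Then $\alpha(g)\ge\overline\alpha$ and $\alpha(k)\ge\underline\alpha$. The function $g$ contains terms with exponents $(p_-,r_-)$ and $(p_+,r_+)$. We claim that

$$D_k\le CD_g\quad\text{for some }C\in(0,\infty). \tag{13}$$

Let $x$ have no zero coordinate. Put $\Delta=\operatorname{Diag}(|x_j|^{r-2})$ and $z_j=\operatorname{sgn}(x_j)|x_j|^{r-1}$. Then

$$\nabla^2\bigl(\tfrac1p\|\cdot\|_r^p\bigr)(x)=\|x\|_r^{p-r}\Bigl((r-1)\Delta+(p-r)\frac{zz^\top}{\|x\|_r^r}\Bigr).$$

By the Cauchy–Schwarz inequality, $0\preceq zz^\top\preceq\|x\|_r^r\Delta$. The matrix in parentheses therefore lies between $(\min\{p,r\}-1)\Delta$ and $(\max\{p,r\}-1)\Delta$. By equivalence of norms, the Hessian lies between two positive multiples, independent of $x$, of

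$$H_{p,r}(x):=\|x\|_\infty^{p-2}\operatorname{Diag}\bigl((|x_j|/\|x\|_\infty)^{r-2}\bigr).$$

Let $i\in B$. By (12), $H_{p_i,r_i}(x)\preceq H_{p_-,r_-}(x)$ if $\|x\|_\infty\le1$, and $H_{p_i,r_i}(x)\preceq H_{p_+,r_+}(x)$ otherwise. Hence $\nabla^2k\preceq C\nabla^2g$ off the coordinate hyperplanes, for some $C$.

A segment whose endpoints lie off these hyperplanes meets them in finitely many points. Since $Cg-k$ is $C^1$, it is convex on every such segment. This proves (13) on a dense set of pairs, and hence everywhere.

For $\eta>0$, it follows from (13) that

$$D_{g+\eta k}(x,y)\ge\overline\alpha D_g(y,x)+\eta\,\underline\alpha D_k(y,x)\ge\frac{\overline\alpha+\eta C\underline\alpha}{1+\eta C}\,D_{g+\eta k}(y,x).$$

Taking $\eta=1$ gives $\alpha(h_\lambda)>\underline\alpha$. Letting $\eta\downarrow0$ shows that the supremum is $\overline\alpha$. ∎

This gives the exact range of validity of the formula in [9, Theorem 5.2].

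**Corollary 6.1:** *In the setting of Theorem 6.2, the identity $\alpha(h_\lambda)=\min\{\alpha_{p_-},\alpha_{p_+}\}$ holds for all $\lambda$ if and only if $r_i\in[P',P]$ for all $i$.*

*Proof.* Since $\underline\alpha\le\overline\alpha\le\alpha_P$, the identity holds for all $\lambda$ exactly when $\underline\alpha=\alpha_P$. This means that $\hat r_i\le P$ for all $i$. ∎

**Example 6.1:** Consider $\lambda_1\|\cdot\|_2^2+\lambda_2\|\cdot\|_r^3+\lambda_3\|\cdot\|_2^4$ in dimension $n\ge2$. For $r\in[4/3,4]$, its coefficient is $2-\sqrt3$ for all weights. For $r=6/5$, it is $(7-3\sqrt5)/2$ for all weights. For the conjugate exponent $r=6$, it depends on the weights, and these two numbers are its supremum and infimum.

## Appendix A Sharpness of the Bounds on the Critical Exponent

For $N=\|\cdot\|_r$ with $r\ge2$, Theorem 5.1 gives $\rho(N)=r$ and $A=\alpha_r\sim1/(2r)$. The lower bound in (10) is therefore asymptotically attained. The next result shows that the logarithm in the upper bound is necessary.

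**Proposition A.1:** *There are regular norms $N_\varepsilon$ on $\mathbb R^2$ such that $0<A_\varepsilon:=\alpha(N_\varepsilon^2)\to0$ as $\varepsilon\downarrow0$ and, for all small $\varepsilon$,*

$$\rho(N_\varepsilon)\ge\frac1{32A_\varepsilon}\log\frac1{2A_\varepsilon}.$$

*Proof.* For $\varepsilon\in(0,1/4)$, put

$$h(x):=\min_z\Bigl\{\frac12\|z\|_1^2+\frac1{2\varepsilon}\|x-z\|_2^2\Bigr\}+\frac\varepsilon2\|x\|_2^2,\qquad N_\varepsilon:=\sqrt{2h}.$$

The first term of $h$ is a Moreau envelope. Thus $h$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu=\varepsilon$ and $L=\varepsilon+1/\varepsilon$. It is even and positively homogeneous of degree two, so $N_\varepsilon$ is a regular norm.

Put $\beta=\sqrt{\mu/L}$ and $\psi(t)=h(x+t(y-x))$. Splitting the following integral according to the sign of its weight gives

$$D_h(x,y)-\beta D_h(y,x)=\int_0^1\bigl(t-\beta(1-t)\bigr)\psi''(t)\,dt\ge\frac{\mu-L\beta^2}{2(1+\beta)}\|x-y\|_2^2=0.$$

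Hence $A_\varepsilon\ge\beta\ge\varepsilon/2$, and $\rho:=\rho(N_\varepsilon)$ is finite.

If $w$ is a subgradient of $\frac12\|\cdot\|_1^2$ at $z$, the envelope has gradient $w$ at $z+\varepsilon w$. For $x=(1+\varepsilon,\varepsilon)$ and $y=(-\varepsilon,1+\varepsilon)$, this gives

$$\nabla h(x)=(1,1)+\varepsilon x,\qquad\nabla h(y)=(-1,1)+\varepsilon y.$$

Therefore $\langle\nabla h(y),x\rangle=-1$ and $\langle\nabla h(x),y\rangle=1$. By Euler's identity, $N_\varepsilon(x)^2=N_\varepsilon(y)^2\le1+4\varepsilon$. Thus $(-c,c)\in W(N_\varepsilon)$ for some $c\ge1-4\varepsilon>0$.

In particular, $N_\varepsilon$ is not induced by an inner product, so $\rho>2$. Since $W(N_\varepsilon)\subset\Lambda_\rho$, taking $v=0$ in the definition of $\Lambda_\rho$ gives $M_\rho\ge1-4\varepsilon$.

On the other hand, (7) implies

$$1-M_\rho\ge\frac12\min_{t\in[0,1]}(1-t+t^\rho)\ge\frac12\bigl(1-\rho^{-1/(\rho-1)}\bigr),$$

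because the minimum is attained at $t=\rho^{-1/(\rho-1)}$. Consequently,

$$1-\rho^{-1/(\rho-1)}\le8\varepsilon\le16A_\varepsilon.$$

The first inequality forces $\rho\to\infty$ as $\varepsilon\downarrow0$. Then $A_\varepsilon\to0$ by (10). The left side is asymptotic to $(\log\rho)/\rho$, so $\rho\ge(\log\rho)/(32A_\varepsilon)$ for small $\varepsilon$. The lower bound in (10) completes the proof. ∎

**Remark A.1:** Theorem 5.2 says that nested norms satisfy $\alpha(N^p)=\min\{\alpha(N^2),\alpha_p\}$ for all $p$. This fails for general norms. Indeed, the pair $(1,0)$ shows that $\alpha_p\le1/(p-1)$, so the formula would imply $\rho(N)\le1+1/\alpha(N^2)$. Proposition A.1 rules this out.
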